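# On the weak-signal limit SDE of linear Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that linear Thompson sampling, started from a fixed prior and without a warm-up phase, has a diffusion limit when the signal is of order $n^{-1/2}$. The limit is the unique weak solution of an SDE which is driven by a white noise and starts at a singularity of its coefficients. The result covers finite action sets, large classes of contextual and continuum-armed models, and, after a constant inflation of the posterior, arbitrary bounded action sets. For finitely many actions, we obtain the limit at every value of the true parameter.

**Keywords.** Adaptive inference; Diffusion limits; Linear bandits; Martingale measures; Thompson sampling.

## 1. Introduction

Following Kuang and Wager [KW24] and Fan and Glynn [FG21], randomized bandit algorithms with horizon $n$ have been analyzed through diffusion limits, which arise when the mean rewards differ by amounts of order $n^{-1/2}$. In this regime the sampling frequencies stay random, and least squares estimators need not be asymptotically normal, see, e.g., [ZJM20]. For Thompson sampling, the convergence theorems in [KW24, FG21] regularize the start of the experiment, e.g., by a prior precision of order $n$ or a warm-up phase of length of order $n$. The usual algorithm has neither. Its formal limit starts at zero posterior precision, where the coefficients are singular, and it is not clear that the equation determines a law.

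For finitely many independent arms with fixed means, Han [Ha26] has overcome this difficulty and identified the limit law of the sampling frequencies of tied arms. See also [BB26] for Bernoulli rewards, and [YZ26] for modified algorithms with deterministic frequencies. To the best of our knowledge, the problem has remained open for *linear* Thompson sampling [AG13, AL17], where the actions share one parameter, may depend on a context, and may form a continuum. Here the design is a matrix which can degenerate in a random direction. In general, no law of the iterated logarithm controls the estimation error in such a direction, cf. [La23].

In Section 2, we write the algorithm as an equation driven by random measures and introduce its limit SDE. In Section 3, we show that the smallest eigenvalue of the design matrix grows linearly, without a logarithmic loss, under any one of three explicit conditions. In Section 4, we prove uniqueness in law for the limit SDE. As in [Ha26], this step uses a logarithmic time change, Hörmander's condition and the support theorem. Section 5 contains the main result, Theorem 5.1: the whole trajectory converges, and the limit depends neither on the prior nor on the noise distribution. It yields the limit laws of the regret and of the least squares estimator. In Section 6, we remove the weak-signal assumption for finitely many actions.

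Throughout, $\mathbb S$ is the set of positive definite $d\times d$ matrices, $\lambda(V)$ is the smallest eigenvalue of $V$, and $\|V\|$ is its operator norm. For $x=(V,S)\in\mathcal X:=\mathbb S\times\mathbb R^d$, we put $z(x):=|V^{-1/2}S|$. Total variation distances between probability measures take values in $[0,1]$. The constants $c,C>0$ may change from line to line and never depend on $n$.

## 2. The algorithm and its random measure form

Let $(U,\mu)$ be a standard Borel probability space of contexts. In context $u$, the learner chooses from a nonempty compact subset $\mathcal A(u)$ of the closed unit ball $\mathbb B\subset\mathbb R^d$. We assume that the actions span $\mathbb R^d$, i.e., no $v\ne0$ is orthogonal to $\mathcal A(u)$ for $\mu$-a.e. $u$. Put
$$\psi_u(\vartheta):=\max_{a\in\mathcal A(u)}\langle a,\vartheta\rangle,$$
and let $h(\vartheta,u)\in\mathcal A(u)$ be a jointly measurable maximizer with $h(r\vartheta,u)=h(\vartheta,u)$ for $r>0$.

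A *seed* is a point $e=(\xi,u)$ of $E:=\mathbb R^d\times U$, and seeds have law $\nu:=\mathcal N(0,I)\otimes\mu$. For a fixed $\kappa>0$, define
$$\mathbf h(x,e):=h\big(V^{-1}S+\kappa V^{-1/2}\xi,\,u\big),\qquad x=(V,S)\in\mathcal X.$$
This function is scale invariant:
$$\mathbf h\big((rV,\sqrt rS),e\big)=\mathbf h\big((V,S),e\big),\qquad r>0.\tag{2.1}$$

Let $e_k=(\xi_k,u_k)$ be i.i.d. seeds. Let $(\varepsilon_k)$ be an independent i.i.d. sequence with mean $0$, variance $1$, and $\mathbb E[e^{r\varepsilon_k}]\le e^{\sigma^2r^2/2}$ for all $r\in\mathbb R$. For the true parameter $\theta/\sqrt n$, linear Thompson sampling is the recursion
$$\begin{aligned}a_k&=\mathbf h\big((\mathsf V_{k-1},\mathsf S_{k-1}),e_k\big),& y_k&=\langle a_k,\theta\rangle/\sqrt n+\varepsilon_k,\\ \mathsf V_k&=\mathsf V_{k-1}+a_ka_k^{\mathsf T},&\mathsf S_k&=\mathsf S_{k-1}+a_ky_k,\end{aligned}\tag{2.2}$$
for $k=1,\dots,n$. We write $\mathcal F_k$ for the $\sigma$-field generated by the first $k$ rounds. For $\kappa=1$ and Gaussian noise, (2.2) is exact posterior sampling with prior $\mathcal N(\mathsf V_0^{-1}\mathsf S_0,\mathsf V_0^{-1})$. The deterministic pair $(\mathsf V_0,\mathsf S_0)$ may be fixed. More generally, it may depend on $n$, provided that
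$$\lambda(\mathsf V_0)\ge\lambda_0>0,\qquad\|\mathsf V_0\|=o(n),\qquad z(\mathsf V_0,\mathsf S_0)=O(1).\tag{2.3}$$

Let $X^n_t=(V^n_t,S^n_t):=(\mathsf V_{\lfloor nt\rfloor}/n,\ \mathsf S_{\lfloor nt\rfloor}/\sqrt n)$ for $t\in[0,1]$. Then $X_0^n\to0$ by (2.3). Consider the random measures
$$D^n:=\frac1n\sum_{k=1}^n\delta_{(k/n,e_k)},\qquad M^n:=\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_k\,\delta_{(k/n,e_k)}.$$
By (2.1), the recursion becomes
$$\begin{aligned}V^n_t&=V^n_0+\int_{(0,t]\times E}\mathbf h\mathbf h^{\mathsf T}(X^n_{s-},e)\,D^n(ds,de),\\ S^n_t&=S^n_0+(V^n_t-V^n_0)\theta+\int_{(0,t]\times E}\mathbf h(X^n_{s-},e)\,M^n(ds,de).\end{aligned}$$
We replace $D^n$ by $ds\,\nu(de)$, and $M^n$ by a white noise martingale measure $M$ with this intensity, see [EM90]. This gives the *limit SDE*
$$V_t=\int_0^t\Sigma(X_s)\,ds,\qquad S_t=V_t\theta+\int_{(0,t]\times E}\mathbf h(X_s,e)\,M(ds,de),\tag{2.4}$$
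where $\Sigma(x):=\int_E\mathbf h\mathbf h^{\mathsf T}(x,e)\,\nu(de)$. The description of a randomized feedback rule by a white noise on its seed space is due to Bender and Thuan [BN24a, BN24b]. Their wellposedness theorem needs Lipschitz coefficients and does not apply here. Indeed, by (2.1), $\Sigma$ has no limit at the starting point $0$ unless it is constant.

**Definition 2.1.** A *solution* to (2.4) is a continuous adapted process $X=(V,S)$ on $[0,1]$, defined on some filtered probability space carrying $M$, such that $X_0=0$, $V_t\in\mathbb S$ for all $t>0$, and (2.4) holds.

**Assumption 2.2.** At least one of the following conditions holds.

- **(F)** The function $h$ takes finitely many values.
- **(G)** $\mu(\{u:\psi_u(\vartheta)\neq0\})>0$ for every $\vartheta\ne0$.
- **(I)** $2\kappa^2>(d-1)\sigma^2$.

Conditions (F) and (G) allow every $\kappa>0$. Condition (F) covers multi-armed bandits and polytopes, with finitely many contexts. Condition (G) holds for the ball, and for every action set with $0$ in the interior of its convex hull. It also holds for finitely many arms whose random feature vectors have densities, and for any model in which a random action from a spanning distribution is forced with positive probability. Condition (I) puts no restriction on the action sets.

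Let $\varphi_x$ be the density of $\mathcal N(V^{-1}S,\kappa^2V^{-1})$ and $G(\vartheta):=\int_Uhh^{\mathsf T}(\vartheta,u)\,\mu(du)$. Then
$$\Sigma(x)=\int_{\mathbb R^d}G(\vartheta)\varphi_x(\vartheta)\,d\vartheta.\tag{2.5}$$
For a bounded measurable $f\colon\mathbb B\times U\to\mathbb R^m$, we write $f_{\mathbf h}(x,e):=f(\mathbf h(x,e),u)$ and
$$\bar f(x):=\int_Ef_{\mathbf h}(x,e)\,\nu(de),\qquad\Gamma_f(x):=\int_Ef_{\mathbf h}f_{\mathbf h}^{\mathsf T}(x,e)\,\nu(de).$$

**Lemma 2.3.**

1. *The functions $\bar f$, $\Gamma_f$ and $\Gamma_f^{1/2}$ are bounded and smooth on $\mathcal X$. The matrix $\Sigma(x)$ is positive definite and is real analytic in $S$.*
2. *Let $X$ be continuous and adapted, with $X_0=0$ and $V_t=\int_0^t\Sigma(X_s)\,ds\in\mathbb S$ for $t>0$. If $J:=S-V\theta$ is a martingale with quadratic variation $V$, then $X$ solves (2.4) on an extension of the probability space.*

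*Proof.* (1) As in (2.5), the functions $\bar f$ and $\Gamma_f$ are integrals of bounded functions against $\varphi_x$. Hence they are smooth, and analytic in $S$. Since $\varphi_x>0$, the kernel of $\Gamma_f(x)$ does not depend on $x$, and so its square root is smooth.

If $\Sigma(x)v=0$, then $\langle h(\vartheta,u),v\rangle=0$ for a.e. $(\vartheta,u)$. The Lipschitz function $\psi_u$ has gradient $h(\cdot,u)$ almost everywhere. Thus, for a.e. $u$, it is constant in direction $v$, and $\psi_u(\pm v)=0$. The spanning assumption gives $v=0$.

(2) Let $M'$ be an independent white noise with intensity $ds\,\nu(de)$. For $\phi\in L^2(\nu)$, put $c_s(\phi):=\Sigma(X_s)^{-1}\int\phi\,\mathbf h(X_s,\cdot)\,d\nu$. Then $\Pi_s\phi:=\langle c_s(\phi),\mathbf h(X_s,\cdot)\rangle$ is the orthogonal projection of $\phi$ onto the span of the components of $\mathbf h(X_s,\cdot)$. The continuous martingale
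$$M_t(\phi):=\int_0^t\langle c_s(\phi),dJ_s\rangle+\int_{(0,t]\times E}(\phi-\Pi_s\phi)\,dM'$$
is linear in $\phi$ and has quadratic variation $t\|\phi\|^2_{L^2(\nu)}$. By Lévy's characterization, $M$ is a white noise. The formula extends to predictable integrands and gives $\int\mathbf h\,dM=J$. ∎

## 3. The growth of the design matrix

The quantity $\operatorname{tr}(V^{-1}\Sigma(x))$ is the growth rate of $\log\det V$. We first show that it is large when $\lambda(V)$ is small, unless $z(x)$ is large.

**Lemma 3.1.** *There is $c>0$ such that, for all $x=(V,S)\in\mathcal X$,*
$$\operatorname{tr}(V^{-1}\Sigma(x))\ge\frac c{\lambda(V)}\exp\Big(-\frac{(z(x)+3)^2}{2\kappa^2}\Big).$$
*Under (G), the exponential may be replaced by $(1+z(x)^2)^{-1}$.*

*Proof.* Let $(\xi,u)$ have law $\nu$. Put $w:=V^{-1/2}S+\kappa\xi$, $\vartheta:=V^{-1/2}w$ and $a:=h(\vartheta,u)$. Since $\psi_u(\vartheta)=\langle V^{-1/2}a,w\rangle$, we have
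$$\operatorname{tr}(V^{-1}\Sigma(x))=\mathbb E\big[|V^{-1/2}a|^2\big]\ge\mathbb E\big[\psi_u(\vartheta)^2/|w|^2\big].\tag{3.1}$$
For any $b\neq0$, integrating the density of $w$ over the unit ball centered at $2b/|b|$ gives
$$\mathbb P\big(\langle b,w\rangle\ge|b|,\ |w|\le3\big)\ge c\,e^{-(z(x)+3)^2/(2\kappa^2)}.\tag{3.2}$$

Let $v$ be a unit eigenvector for $\lambda(V)$, and let $a^\circ\in\mathcal A(u)$ attain $m(v,u):=\max_{a'\in\mathcal A(u)}|\langle a',v\rangle|$. The vector $b:=V^{-1/2}a^\circ$ satisfies $|b|^2\ge m(v,u)^2/\lambda(V)$ and $\psi_u(\vartheta)\ge\langle b,w\rangle$. By the spanning assumption and compactness of the sphere, $\int m(v,u)^2\mu(du)$ is bounded below uniformly in $v$. The first claim follows from (3.1) and (3.2), applied conditionally on $u$.

Under (G), compactness gives
$$\int_U\psi_u(\vartheta)^2\,\mu(du)\ge c|\vartheta|^2\ge c\,\langle w,v\rangle^2/\lambda(V).$$
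Choose the sign of $v$ such that $\langle V^{-1/2}S,v\rangle\ge0$. The event $\{\langle\xi,v\rangle\ge1,\ |\xi|\le2\}$ has a fixed positive probability. On it, $\langle w,v\rangle^2/|w|^2\ge\kappa^2/(z(x)+2\kappa)^2$, and (3.1) gives the second claim. ∎

Put $\varrho:=0$ if (F) holds, and $\varrho:=(d-1)\sigma^2$ otherwise. Suppose that a state $x=(V,S)$ with $V\preceq2I$ satisfies
$$z(x)^2\le C+(\varrho+\eta)\log(2/\lambda(V)).\tag{3.3}$$
If $\eta>0$ is small enough, then Lemma 3.1 and Assumption 2.2 imply
$$\operatorname{tr}(V^{-1}\Sigma(x))\ge c\,\lambda(V)^{\gamma-1}\tag{3.4}$$
for some $\gamma\in(0,1)$. Under (F) or (G), one can take $\gamma=1/2$. Under (I), one can take any $\gamma\in(\varrho/(2\kappa^2),1)$. The constant $c$ depends on $C$, but $\gamma$ and $\eta$ do not.

**Theorem 3.2.** *Suppose that Assumption 2.2 holds.*

1. *For every $t\in(0,1]$, $\ \lim_{r\downarrow0}\limsup_{n\to\infty}\mathbb P(\lambda(V^n_t)<r)=0$.*
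2. *Every solution to (2.4) with $\theta=0$ satisfies $\ \lim_{r\downarrow0}\sup_{0<t\le1}\mathbb P(\lambda(V_t)<rt)=0$.*

*Proof.* Fix $\delta>0$ and put $\beta:=(1-\gamma)/d$, so that $(\det V)^\beta\ge\lambda(V)^{1-\gamma}$.

We start with (2). Apply Proposition A.1 to $(A,J)=(V,S)$. With probability at least $1-\delta$, the bound (3.3), and hence (3.4), holds for all $t\in(0,1]$. The constants do not depend on the solution. On this event,
$$\frac d{dt}(\det V_t)^\beta=\beta(\det V_t)^\beta\operatorname{tr}(V_t^{-1}\Sigma(X_t))\ge\beta c.$$
Since $V_1\preceq I$, we get $\lambda(V_1)\ge\det V_1\ge(\beta c)^{1/\beta}$. By (2.1), the process $(V_{ts}/t,S_{ts}/\sqrt t)_{s\in[0,1]}$ is again a solution. Therefore the same bound holds for $V_t/t$, with the same probability.

For (1), let $n$ be so large that $V_0^n\preceq I$. Put $A:=V^n-V^n_0$ and $J_s:=n^{-1/2}\sum_{k\le ns}a_k\varepsilon_k$. Then $S^n=S^n_0+A\theta+J$, and
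$$z(X^n_s)\le z(X^n_0)+|\theta|+|(V^n_s)^{-1/2}J_s|.$$
By (2.3) and Proposition A.1, there is an event $\Omega_n$ of probability at least $1-\delta$ on which (3.3) and (3.4) hold along the whole path of $X^n$. Define
$$\ell_k:=a_k^{\mathsf T}\mathsf V_{k-1}^{-1}a_k\le1/\lambda_0,\qquad\zeta_k:=\lambda(\mathsf V_{k-1}/n)^{1-\gamma}\,\ell_k.$$
We have $\det\mathsf V_k=(1+\ell_k)\det\mathsf V_{k-1}$, and $(1+\ell)^\beta-1\ge c_1\ell$ on $[0,1/\lambda_0]$ for some $c_1>0$. Consequently,
$$(\det V_t^n)^\beta\ge c_1\sum_{k\le nt}\zeta_k.\tag{3.5}$$
On $\Omega_n$, (3.4) gives $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]\ge c/n$ for all $k$. Moreover,
$$0\le\zeta_k\le\omega_n:=\lambda_0^{-\gamma}n^{\gamma-1}\to0.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\omega_n^{-1}\sum_{k\le j}\big(\tfrac12\mathbb E[\zeta_k\mid\mathcal F_{k-1}]-\zeta_k\big)\Big),\qquad j=0,\dots,n,$$
is a supermartingale. By Markov's inequality, $\sum_{k\le nt}\zeta_k\ge ct/4$ with probability at least $1-\delta-o(1)$. Now (3.5) and $\lambda(V^n_t)\ge2^{1-d}\det V_t^n$ complete the proof. ∎

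## 4. The limit SDE

Let $\mathbb A$ be the affine hull of the range of $\Sigma$, and let $\mathbb L$ be the linear space parallel to it. Put $\mathcal Y:=(\mathbb A\cap\mathbb S)\times\mathbb R^d$. This is an open convex subset of $\mathbb A\times\mathbb R^d$, and we equip it with its Lebesgue measure.

**Theorem 4.1.** *Under Assumption 2.2, all solutions to (2.4) have the same law $\mathbf P_\theta$, and*
$$\frac{d\mathbf P_\theta}{d\mathbf P_0}=\exp\Big(\langle\theta,S_1\rangle-\tfrac12\theta^{\mathsf T}V_1\theta\Big).\tag{4.1}$$
*The random variable $X_1$ has a density on $\mathcal Y$. Under $\mathbf P_0$, the law of $(V_t/t,S_t/\sqrt t)$ does not depend on $t\in(0,1]$.*

Existence of a solution is part of Theorem 5.1. For $\theta=0$, the process $Y_\tau=(Q_\tau,Z_\tau):=(e^{-\tau}V_{e^\tau},e^{-\tau/2}S_{e^\tau})$, $\tau\le0$, takes values in $\mathcal Y$. By (2.1), it solves
$$dQ_\tau=(\Sigma(Y_\tau)-Q_\tau)\,d\tau,\qquad dZ_\tau=-\tfrac12Z_\tau\,d\tau+\Sigma(Y_\tau)^{1/2}\,dW_\tau\tag{4.2}$$
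for a $d$-dimensional Brownian motion $W$. The coefficients of (4.2) are smooth on $\mathcal Y$, the function $\Sigma$ is bounded, and $Q_{\tau+s}\succeq e^{-s}Q_\tau$. Hence (4.2) has a unique nonexploding solution from every point of $\mathcal Y$. We denote its transition kernel by $P_\tau$.

**Proposition 4.2.** *For $\tau>0$, the measure $P_\tau(y,\cdot)$ has a density and is continuous in $y$ with respect to total variation. For every compact $K\subset\mathcal Y$, there are $T,c>0$ such that*
$$\|P_T(y,\cdot)-P_T(y',\cdot)\|_{\rm TV}\le1-c,\qquad y,y'\in K.\tag{4.3}$$

*Proof.* **Smoothing.** Let $\mathcal V_0,\mathcal V_1,\dots,\mathcal V_d$ be the drift and diffusion vector fields in the Stratonovich form of (4.2). The parabolic Hörmander condition requires that $\mathcal V_1,\dots,\mathcal V_d$, together with all iterated Lie brackets of $\mathcal V_0,\dots,\mathcal V_d$ of length at least two, span the tangent space at each point. Under this condition, a diffusion with smooth coefficients on a connected manifold has a transition density which is jointly smooth in all variables for positive times [IK74, Theorem 3]. Since there is no explosion, Scheffé's lemma then gives continuity in total variation.

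To verify the condition, let $\mathcal M$ be the $C^\infty(\mathcal Y)$-module generated by the listed fields. It is closed under brackets with its own elements and with $\mathcal V_0$. As $\Sigma^{1/2}$ is invertible, $\mathcal M$ contains every $\partial_{Z_i}$. The $Q$-component of $\mathcal V_0$ is $\Sigma-Q$. Repeated bracketing with the $\partial_{Z_i}$ shows that $\mathcal M$ contains the fields $(\partial_Z^\alpha\Sigma,0)$ for all multi-indices with $|\alpha|\ge1$.

Suppose that $B\in\mathbb L$ is orthogonal to all these derivatives at a point $(Q,Z)$. By analyticity, $\operatorname{tr}(B\Sigma(Q,\cdot))$ is constant. Convolution with a Gaussian density is injective on bounded functions, so (2.5) shows that $\operatorname{tr}(BG)$ is a.e. constant. Then $\operatorname{tr}(B\Sigma)$ is constant on $\mathcal X$. Thus $B$ is orthogonal to $\mathbb L$, and $B=0$. This proves the condition.

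**Accessibility.** Since $\Sigma$ is positive definite, the matrices $G(\vartheta)$ at the Lebesgue points of $G$ have no common nonzero null vector. Hence there are Lebesgue points $\vartheta_1,\dots,\vartheta_p$ with
$$Q^*:=\frac1p\sum_{i=1}^pG(\vartheta_i)\in\mathbb S.$$
By the homogeneity and boundedness of $G$,
$$\Sigma(V,RV\vartheta_i)=\mathbb E\big[G(\vartheta_i+\kappa R^{-1}V^{-1/2}\xi)\big]\longrightarrow G(\vartheta_i)\quad\text{as }R\to\infty,\tag{4.4}$$
uniformly for $V$ in compact subsets of $\mathbb S$. In particular, $Q^*\in\mathbb A$. By the first step, $(Q^*,0)$ has an open neighborhood $O\subset\mathcal Y$ such that $\|P_1(y,\cdot)-P_1(y',\cdot)\|_{\rm TV}\le1/2$ for $y,y'\in O$.

Fix $y=(Q,Z)\in K$ and $t>1$, and split $[1,t]$ into $p$ intervals of equal length. Take a smooth $g\colon[1,t]\to\mathbb R^d$ with $g_1=Q^{-1}Z$ and $g_t=0$, which equals $R\vartheta_i$ on the $i$-th interval outside a set of total length at most $1$. Solve
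$$\dot V_s=\Sigma(V_s,V_sg_s),\qquad V_1=Q,$$
and put $S_s:=V_sg_s$. For every $R$, we have $Q\preceq V_s\preceq Q+tI$. Choose $R$ such that the error in (4.4) is at most $1/t$ on this compact set. Then $\|V_t-Q-(t-1)Q^*\|\le2$, and so
$$\|V_t/t-Q^*\|\le(\|Q\|+3)/t,\qquad S_t=0.$$
Thus there is one $t$, valid for all $y\in K$, such that the smooth path $(e^{-\tau}V_{e^\tau},e^{-\tau/2}S_{e^\tau})$, $0\le\tau\le\log t$, leads from $y$ into $O$.

This path satisfies the first equation in (4.2). As $\Sigma^{1/2}$ is invertible, it solves $\dot y=\mathcal V_0(y)+\sum_j\phi_j\mathcal V_j(y)$ for suitable smooth controls $\phi_j$. By the support theorem [SV72], a diffusion with smooth, compactly supported coefficients stays in any tube around such a controlled path with positive probability. Cutting off the coefficients outside a neighborhood of the path, we obtain $P_{\log t}(y,O)>0$. By continuity, $P_{\log t}(\cdot,O)\ge2c$ on $K$ for some $c>0$. Therefore (4.3) holds with $T=1+\log t$. ∎

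*Proof of Theorem 4.1.* Consider two solutions with $\theta=0$, and let $\pi_\tau,\pi'_\tau$ be the corresponding laws of $Y_\tau$, $\tau\le0$. Both families evolve under the kernels $P_s$. They are tight in $\mathcal Y$, by Theorem 3.2(2) and the bounds $Q_\tau\preceq I$ and $\mathbb E[|Z_\tau|^2]\le1$.

The function $\Delta(\tau):=\|\pi_\tau-\pi'_\tau\|_{\rm TV}$ is nonincreasing. Suppose that $\Delta^*:=\lim_{\tau\to-\infty}\Delta(\tau)>0$. Choose a compact $K$ whose complement has mass at most $\Delta^*/4$ under all $\pi_\tau$ and $\pi'_\tau$. For sufficiently negative $\tau$, the positive and negative parts of $\pi_\tau-\pi'_\tau$ each dominate a measure of mass $\Delta^*/2$ carried by $K$. Applying (4.3) to these two measures gives
$$\Delta(\tau+T)\le\Delta(\tau)-c\Delta^*/2.$$
Letting $\tau\to-\infty$ yields a contradiction. Hence $\pi_\tau=\pi'_\tau$ for all $\tau$. By the Markov property, the two solutions have the same law on every interval $[t,1]$ with $t>0$, and therefore on $[0,1]$. The scaling property follows because rescaled solutions are solutions. The law $\pi_0=\pi_{-1}P_1$ has a density by Proposition 4.2.

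Now let $X$ be a solution for a general $\theta$. Since $V_1\preceq I$, the random variable
$$\exp\big(-\langle\theta,S_1-V_1\theta\rangle-\tfrac12\theta^{\mathsf T}V_1\theta\big)$$
is a probability density. Under the new measure, $S$ is a martingale with quadratic variation $V$, by Girsanov's theorem. By Lemma 2.3(2), $X$ then has law $\mathbf P_0$. This proves (4.1) and the remaining claims. ∎

## 5. The limit theorem

For a bounded measurable $f\colon\mathbb B\times U\to\mathbb R^m$, define
$$F^n_t:=\frac1n\sum_{k\le nt}f(a_k,u_k),\qquad N^n_t:=\frac1{\sqrt n}\sum_{k\le nt}f(a_k,u_k)\,\varepsilon_k.$$
These processes include the sampling frequency of any set of actions and the noise collected on it.

**Theorem 5.1.** *Under Assumption 2.2, the limit SDE (2.4) has a solution $X$ for every $\theta\in\mathbb R^d$, and it is unique in law. For all priors satisfying (2.3) and every $f$ as above, $(X^n,F^n,N^n)$ converges weakly in the Skorokhod topology to $(X,F,N)$, where*
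$$F_t=\int_0^t\bar f(X_s)\,ds,\qquad N_t=\int_{(0,t]\times E}f_{\mathbf h}(X_s,e)\,M(ds,de).$$

*Proof.* We may assume that the entries of $a$ and $aa^{\mathsf T}$ are among the components of $f(a,u)$. Then there is a linear map $\Phi$, depending on $\theta$, such that
$$\sup_{t\le1}|X^n_t-\Phi(F^n_t,N^n_t)|\to0\quad\text{in probability}.\tag{5.1}$$
In fact, the difference equals $X_0^n$.

The jumps of $F^n$ are bounded by $C/n$. Burkholder's inequality gives $\mathbb E[|N^n_t-N^n_s|^4]\le C|t-s|^2$ for grid points $s,t$. Hence the sequence is tight, and its limit points are continuous. Let $(X,F,N)$ be a limit point. By Skorokhod's representation, we may assume almost sure uniform convergence along a subsequence. By Theorem 3.2(1) and the monotonicity of $V$, we have $V_t\in\mathbb S$ for all $t>0$, almost surely.

Write $t_n:=\lfloor nt\rfloor/n$. The processes
$$F^n_t-\int_0^{t_n}\bar f(X^n_s)\,ds,\qquad N^n_t,\qquad N^n_t(N^n_t)^{\mathsf T}-\int_0^{t_n}\Gamma_f(X^n_s)\,ds$$
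are martingales which are bounded in $L^2$ uniformly in $n$. The first has $L^2$-norm $O(n^{-1/2})$. Since $\bar f$ and $\Gamma_f$ are bounded and continuous on $\mathcal X$, the integrals converge by dominated convergence. Hence $N$ is a martingale in the filtration generated by the limit, and
$$X=\Phi(F,N),\qquad F_t=\int_0^t\bar f(X_s)\,ds,\qquad\langle N\rangle_t=\int_0^t\Gamma_f(X_s)\,ds.\tag{5.2}$$
By Lemma 2.3(2), $X$ solves (2.4). By Theorem 4.1, its law is $\mathbf P_\theta$.

The triple in the statement also satisfies (5.2), so it remains to show that (5.2) determines the joint law. Fix $t>0$. On $[t,1]$, the process $(X,F-F_t,N-N_t)$ is a weak solution to
$$dF=\bar f(X)\,ds,\qquad dN=\Gamma_f(X)^{1/2}\,dW,\qquad dX=\Phi(dF,dN),$$
and $X$ stays in $\mathcal X$. The coefficients are locally Lipschitz by Lemma 2.3(1). Thus the law of this process is determined by that of $X_t$. Letting $t\downarrow0$ completes the proof. ∎

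Let $\hat\theta_n:=\mathsf V_n^{-1}\mathsf S_n$ be the regularized least squares estimator, and put $\theta_n:=\theta/\sqrt n$.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, the following statements hold.*

1. *The normalized regret $n^{-1/2}\sum_{k\le n}(\psi_{u_k}(\theta_n)-\langle a_k,\theta_n\rangle)$ converges in law, and all its moments converge.*
2. *$\sqrt n(\hat\theta_n-\theta_n)$ converges in law to $V_1^{-1}S_1-\theta$.*
3. *For $\alpha\in(0,1)$, let $q(\theta)$ be a $(1-\alpha)$-quantile of $|V_1^{-1/2}(S_1-V_1\theta)|^2$ under $\mathbf P_\theta$. Then the set*
$$\big\{\vartheta:(\hat\theta_n-\vartheta)^{\mathsf T}\mathsf V_n(\hat\theta_n-\vartheta)\le q(\sqrt n\vartheta)\big\}$$
*contains $\theta_n$ with probability tending to $1-\alpha$.*
4. *Unless $G$ is a.e. constant, the limit law of $\mathsf V_n/n$ has no atoms.*

*Proof.* For (1), take $f(a,u)=\psi_u(\theta)-\langle a,\theta\rangle$ and note that $0\le F_1^n\le2|\theta|$. Statement (2) follows from the continuous mapping theorem. So does (3), because the density of $X_1$ makes the distribution function of the limiting statistic continuous. If $G$ is not a.e. constant, then $\mathbb A$ has positive dimension, and (4) follows from Theorem 4.1. ∎

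By (4), the design has no deterministic asymptotic equivalent, which is the stability condition of Lai and Wei [LW82] for asymptotic normality. This applies, e.g., to the unit ball in dimension $d\ge2$.

## 6. The limit at an arbitrary parameter

In this section, $U$ and all $\mathcal A(u)$ are finite, every context has positive probability, and the prior is fixed. The true parameter is now $\theta_0+\theta/\sqrt n$, with an arbitrary $\theta_0\in\mathbb R^d$.

Let $\mathcal A^*(u)$ be the set of maximizers of $\langle\cdot,\theta_0\rangle$ on $\mathcal A(u)$. Let $H$ be the span of these sets, and let $\Pi$ be the orthogonal projection onto $H$. We exclude the trivial case $H=\{0\}$. The *reduced model* is the model of Section 2 on the space $H$, with action sets $\mathcal A^*(u)$, a maximizer $h^*$, and parameter $\Pi\theta$. It satisfies (F).

**Theorem 6.1.** *For every $\kappa>0$, all $\theta_0,\theta$ and every bounded $f$, the pair $(F^n,N^n)$ converges weakly to the limit $(F,N)$ given by Theorem 5.1 for the reduced model.*

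*Proof.* We replace $\mathsf S_k$ by $\mathsf S_k-\mathsf V_k\theta_0$ and keep the notation. The updates of $\mathsf V_k$ and $\mathsf S_k$ are then those of (2.2), but $a_k$ maximizes $\langle\cdot,\theta_0+\vartheta_k\rangle$, where
$$\vartheta_k:=\mathsf V_{k-1}^{-1/2}w_k,\qquad w_k:=\mathsf V_{k-1}^{-1/2}\mathsf S_{k-1}+\kappa\xi_k.$$
Call round $k$ *optimal* if $a_k\in\mathcal A^*(u_k)$. Write $(\mathsf V_k,\mathsf S_k)=(A^*_k,R^*_k)+(B_k,R_k)$, where the first pair collects the optimal rounds. The second collects the prior and all other rounds.

The type of a round is known before its noise is drawn. Hence the second part of Proposition A.1 applies to each collection of rounds. In particular, for any $\eta,\delta>0$, with probability at least $1-\delta$,
$$z(\mathsf V_k,\mathsf S_k)^2+z(B_k,R_k)^2\le C+\eta\log n\qquad\text{for all }k\le n.\tag{6.1}$$

**The number of other rounds.** Let $L_n$ be this number. We bound it by the optimism argument of [AG13, AL17]. Fix $a^\circ(u)\in\mathcal A^*(u)$, put $b_k:=\mathsf V_{k-1}^{-1/2}a^\circ(u_k)$, and let $\ell_k$ be as in Section 3. If round $k$ is not optimal, then $\langle a_k-a^\circ(u_k),\vartheta_k\rangle$ is at least the smallest positive reward gap under $\theta_0$. Therefore
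$$L_n\le C\sum_{k\le n}|w_k|^2\big(\ell_k+|b_k|^2\big).$$
In every round, $\langle a_k,\vartheta_k\rangle\ge\langle a^\circ(u_k),\vartheta_k\rangle=\langle b_k,w_k\rangle$. Hence $\ell_k\ge|b_k|^2/9$ on the event in (3.2). For small $\eta$, it follows on (6.1) that
$$|b_k|^2\le Cn^{1/8}\,\mathbb E[\ell_k\mid\mathcal F_{k-1},u_k].$$
Moreover, $\sum_k\ell_k\le C\log(\det\mathsf V_n/\det\mathsf V_0)\le C\log n$ surely, and $\max_k|w_k|=O_{\mathbb P}(\log n)$. Markov's inequality now gives $L_n=o_{\mathbb P}(n^{1/4})$.

**The marginal posterior.** In block form with respect to $H\oplus H^\perp$, define
$$V':=V_{11}-V_{12}V_{22}^{-1}V_{21},\qquad S':=S_1-V_{12}V_{22}^{-1}S_2.$$
The $H$-marginal of $\mathcal N(V^{-1}S,\kappa^2V^{-1})$ is $\mathcal N((V')^{-1}S',\kappa^2(V')^{-1})$. The map $V\mapsto V'$ is monotone, and
$$\lambda(V')\ge\lambda(V),\qquad\|V'\|\le\|V\|,\qquad z(V',S')\le z(V,S).$$
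Since $(A_k^*,R_k^*)$ is carried by $H$, we have $(\mathsf V'_k,\mathsf S'_k)=(A^*_k+B'_k,R^*_k+R'_k)$.

Put $\hat a_k:=h^*(\Pi\vartheta_k,u_k)$. Given $\mathcal F_{k-1}$, the pair $(\hat a_k,u_k)$ is distributed as in the reduced algorithm in state $(\mathsf V'_{k-1},\mathsf S'_{k-1})$. In optimal rounds, $\hat a_k=a_k$ almost surely.

On (6.1) and the event $\{\|B_n\|\le n^{1/4}\}$, we have
$$|(\mathsf V'_k)^{-1/2}R'_k|^2\le\min\Big\{1,\frac{n^{1/4}}{\lambda(\mathsf V'_k)}\Big\}(C+\eta\log n)\le C+2\eta\log\frac{2n}{\lambda(\mathsf V'_k)}.$$
For the last step, distinguish whether or not $\lambda(\mathsf V'_k)\le\sqrt n$. Proposition A.1, applied on $H$, gives a bound of the same form for $|(\mathsf V'_k)^{-1/2}R^*_k|^2$. As $\eta$ is arbitrary, the process
$$\hat X^n_t:=\big(\mathsf V'_{\lfloor nt\rfloor}/n,\ \mathsf S'_{\lfloor nt\rfloor}/\sqrt n\big)$$
satisfies (3.3) with $\varrho=0$, outside an event of arbitrarily small probability. Hence it satisfies (3.4) for the reduced model, with $\gamma=1/2$.

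**Passage to the limit.** We repeat the proof of Theorem 3.2(1) on $H$, with $\mathsf V'_k$ and $\hat a_k$. In an optimal round, $\mathsf V'_k$ increases by $\hat a_k\hat a_k^{\mathsf T}$, and in the other rounds it does not decrease. Thus (3.5) holds after subtracting $c_1L_n\omega_n=o_{\mathbb P}(1)$ from its right-hand side. The conclusion of Theorem 3.2(1) follows for $\hat X^n$.

Define $(\hat F^n,\hat N^n)$ with $\hat a_k$ in place of $a_k$. Since $\max_k|\varepsilon_k|=O_{\mathbb P}(\log n)$ and $L_n=o_{\mathbb P}(n^{1/4})$, this pair differs from $(F^n,N^n)$ by $o_{\mathbb P}(1)$, uniformly in time. Also $|R'_k|\le\|B_k\|^{1/2}z(B_k,R_k)=o_{\mathbb P}(\sqrt n)$, uniformly in $k$. Hence (5.1) holds for $(\hat X^n,\hat F^n,\hat N^n)$ in the reduced model.

The proof of Theorem 5.1 uses only (5.1), the conclusion of Theorem 3.2(1), and the conditional law of the action, context and noise given the past. It therefore applies to this triple. ∎

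**Remark 6.2.** For the standard basis as action set and $\theta=0$, Theorem 6.1 recovers the convergence of the frequencies of the optimal arms in [Ha26], in the case of Gaussian sampling. That paper also gives precise asymptotics for the suboptimal arms, which we do not pursue.

**Remark 6.3.** Assumption 2.2 enters Sections 4 and 5 only through Theorem 3.2. We do not know whether it can be dropped. For instance, a model with a separate intercept and separate continuous covariate effects for each arm is covered under (I) or with forced exploration, but in general not at $\kappa=1$ without it.

## Appendix A. A scale-free self-normalized bound

The next result combines the method of mixtures [PKL04, APS11] with a union bound over scales. Related bounds in terms of the condition number appear in [WWR23].

**Proposition A.1.** *Let $(A_t,J_t)_{t\in[0,1]}$ be càdlàg and adapted, with $A_0=0$, $J_0=0$ and $0\preceq A_t\preceq I$. Suppose that $\exp(\langle\vartheta,J_t\rangle-\sigma^2\vartheta^{\mathsf T}A_t\vartheta/2)$ is a supermartingale for every $\vartheta\in\mathbb R^d$. Let $\eta,\delta\in(0,1)$. Then there is $C=C(d,\sigma,\eta,\delta)$ such that, with probability at least $1-\delta$,*
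$$|V^{-1/2}J_t|^2\le C+\big((d-1)\sigma^2+\eta\big)\log(2/\lambda(V))$$
*for all $t\in[0,1]$ and all $V\in\mathbb S$ with $A_t\preceq V\preceq2I$.*

*Suppose in addition that $A_t=\sum_{i=1}^Km_i(t)v_iv_i^{\mathsf T}$, with $m_i(t)\in[0,1]$ and fixed $v_1,\dots,v_K\in\mathbb B$. Then the term $(d-1)\sigma^2$ may be omitted, with $C$ depending also on $K$.*

*Proof.* Fix $\Lambda\in\mathbb S$. Integrating the supermartingales over $\vartheta\sim\mathcal N(0,(\sigma^2\Lambda)^{-1})$ gives the supermartingale
$$\Big(\frac{\det\Lambda}{\det(A_t+\Lambda)}\Big)^{1/2}\exp\Big(\frac{|(A_t+\Lambda)^{-1/2}J_t|^2}{2\sigma^2}\Big).$$
By Ville's maximal inequality, with probability at least $1-\delta'$,
$$|(A_t+\Lambda)^{-1/2}J_t|^2\le\sigma^2\Big(\log\frac{\det(A_t+\Lambda)}{\det\Lambda}+2\log\frac1{\delta'}\Big)\quad\text{for all }t.\tag{A.1}$$

Apply (A.1) with $\Lambda=2^{-j}I$ and $\delta'=\delta/(2j^2)$, simultaneously for all $j\ge1$. Fix $\eta_0\in(0,1/4]$. Given $t$ and $V$, write $\lambda:=\lambda(V)$ and choose $j$ with $\eta_0\lambda/2<2^{-j}\le\eta_0\lambda$. Then $A_t+\Lambda\preceq(1+\eta_0)V$. Since $\det V\le2^{d-1}\lambda$, the ratio of determinants in (A.1) is at most $C(2/\lambda)^{d-1}$. Therefore
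$$|V^{-1/2}J_t|^2\le(1+\eta_0)\sigma^2\big((d-1)\log(2/\lambda)+4\log j+C\big).$$
As $\log j\le C+\eta_0\log(2/\lambda)$, the first claim follows for small $\eta_0$.

For the second claim, apply (A.1) simultaneously with
$$\Lambda=2^{-j}I+\sum_{i=1}^K2^{-j_i}v_iv_i^{\mathsf T},\qquad\delta'=\frac\delta{2j^2(j+1)^K},$$
for all $j\ge1$ and $j_1,\dots,j_K\in\{0,\dots,j\}$. Given $t$ and $V$, choose $j$ with $\lambda/8<2^{-j}\le\lambda/4$. Let $j_i$ be the largest admissible index with $2^{-j_i}\ge m_i(t)$. Then $2^{-j_i}\le2m_i(t)+2^{-j}$, and hence $A_t\preceq\Lambda\preceq(K+3)V$. The ratio of determinants is now at most $2^d$, and $A_t+\Lambda\preceq(K+4)V$. Thus
$$|V^{-1/2}J_t|^2\le C+C\log(j+1)\le C+\eta\log(2/\lambda).\qquad∎$$
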